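# Preinvex Set-Valued Functions of Two and Three Variables

Claude

*Autonomous unpublished manuscript*

In this paper we ask which families of sets can be the values of a cone-preinvex set-valued function, and how many variables are needed. Using the axiom of choice, we show that every convexlike set-valued function on a set of at most continuum cardinality becomes preinvex on $R^3$ after its arguments are relabelled. A function with bounded values in $R^p$, ordered by a cone with nonempty interior, is shown to be subconvexlike exactly when it agrees, up to dominated values and arbitrarily small errors, with a Lipschitz preinvex function on $R^2$. Neither dimension can be lowered, and the function on $R^3$ cannot always have a closed graph. The results are applied to fractional programs and their Lagrangians.

## 1. INTRODUCTION AND PRELIMINARIES

Theorems of the alternative hold for many nonconvex functions. Fan [6] introduced convexlike functions, and Jeyakumar [8] the wider class of subconvexlike functions. Neither notion needs any structure on the domain. Weir and Mond [15] and Weir and Jeyakumar [14] studied preinvex functions, for which the convexity inequality must hold along straight segments. Later, Bhatia and Mehra [3] defined preinvexity for set-valued functions, proved a Farkas–Minkowski type theorem, and studied Lagrangian duality for fractional programs with such data on $R^n$.

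It is well known that preinvex functions are convexlike, and the theorem of the alternative in [3] needs nothing more. It is therefore natural to ask what the straight segments, and the number $n$ of variables, impose on the values.

For the differentiable notion of invexity, the existence of a kernel was characterized by Craven and Glover [5], Ben-Israel and Mond [1], and Martínez-Legaz [11]. Those results concern a given function on a given domain. As for the number of variables, a single-valued convexlike function into $R^p$ can be replaced by the identity on its convex upper image, which uses $p$ variables. A reduction of smooth problems with $p$ objectives to $2p-1$ variables is mentioned by Lovison [10]. These numbers grow with $p$, and the values of a set-valued function range over an infinite-dimensional family. We know of no earlier result that turns convexlike functions into preinvex functions of a fixed number of variables.

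In the present paper we show that two variables suffice approximately, with Lipschitz data, when the values are bounded subsets of $R^p$ and the cone has nonempty interior (Theorem 2.3). Three variables suffice exactly, with no regularity, when the domain has at most continuum cardinality (Theorem 3.2). Both numbers are optimal, and no such bound holds for convex functions (Example 2.1 and Corollary 2.5). The three-variable result fails if a closed graph is required (Theorem 3.3).

Lifting the paths of a large space to a tree is an idea found in Berestovskiĭ and Plaut [2]. Here the lifts must be straight segments in a Euclidean space. The transfinite recursion of Lemma 3.1 is of a classical kind (see [4]). Theorems 2.4 and 3.3 build on the following result of Moore [12], in which a triod is a union of three arcs that share an endpoint and are otherwise disjoint.

LEMMA 1.1 [12]. *Every family of pairwise disjoint triods in the plane is countable.*

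Let $Y$ be a real topological vector space and $\Omega\subset Y$ a pointed convex cone. All domains and all values of set-valued functions are nonempty. For $A,B\subset Y$ we use the set relation of [9],

$$A\preceq B\quad\text{iff}\quad B\subset A+\Omega .$$

It is reflexive and transitive, and it is preserved by sums and nonnegative multiples.

DEFINITION 1.1 [3]. Let $E$ be a subset of a vector space $X$. A function $F:E\to2^Y$ is $\Omega$-*preinvex*, with kernel $\eta:X\times X\to X$, if for all $x_1,x_2\in E$ and $t\in[0,1]$ the point $x_2+t\eta(x_1,x_2)$ lies in $E$ and

$$F\big(x_2+t\eta(x_1,x_2)\big)\preceq tF(x_1)+(1-t)F(x_2).$$

Whenever a vector $e$ occurs below, we assume $e\in\operatorname{int}\Omega$. The next two definitions do not depend on its choice.

DEFINITION 1.2. Let $D$ be a set. A function $\Phi:D\to2^Y$ is $\Omega$-*subconvexlike* if for all $a,b\in D$, $t\in[0,1]$ and $\varepsilon>0$ there is $c\in D$ with

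$$\Phi(c)\preceq t\Phi(a)+(1-t)\Phi(b)+\varepsilon e .$$

It is $\Omega$-*convexlike* if this holds without the term $\varepsilon e$.

As in Definition 1.1, one point $c$ must serve for all elements of $\Phi(a)$ and $\Phi(b)$. Some authors use these names for weaker set-valued notions. For single-valued functions there is no difference.

DEFINITION 1.3. Two set-valued functions into $Y$, on possibly different domains, are *equivalent* if for each value $A$ of either one, the other has a value $B\preceq A$. They are *approximately equivalent* if for each such $A$ and each $\varepsilon>0$, the other has a value $B\preceq A+\varepsilon e$.

Equivalent functions have the same upper image $\Phi(D)+\Omega$. Approximately equivalent functions have the same set $\Phi(D)+\operatorname{int}\Omega$.

LEMMA 1.2. *A function approximately equivalent to a preinvex function is subconvexlike. A function equivalent to a preinvex function is convexlike.*

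*Proof.* Let $\Phi$ be approximately equivalent to a preinvex $F$. Choose $x_1,x_2$ with $F(x_1)\preceq\Phi(a)+\varepsilon e$ and $F(x_2)\preceq\Phi(b)+\varepsilon e$. Then choose $c$ with $\Phi(c)\preceq F(x_2+t\eta(x_1,x_2))+\varepsilon e$. It follows that $\Phi(c)\preceq t\Phi(a)+(1-t)\Phi(b)+2\varepsilon e$. For the second assertion, omit the terms in $e$. ∎

## 2. PREINVEX FUNCTIONS OF TWO VARIABLES

Let $K$ be a nonempty separable convex subset of a normed space, and let

$$P=\{x=(\xi,\zeta)\in R^2\mid \xi\ge1\}.$$

We construct a map $g:P\to K$ that follows every segment of $K$ approximately. Along a very long segment in $P$ the quantity $1/\xi$ drops almost at once, and this drop pays for the errors. Far away we insert wedges in which $g$ moves toward a prescribed target. The wedges must be inserted so that every point keeps a ray along which $g$ changes slowly.

We use projective coordinates. Put

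$$\Sigma=[0,1]\times R,\qquad J(\xi,\zeta)=(1/\xi,\ \zeta/\xi),$$

and call $\{0\}\times R$ the *edge* of $\Sigma$. For $q=(u,\theta)\in\Sigma$ with $u>0$, let $[q,\omega]$ be the segment from $q$ to $(0,\omega)$. Its *slope* is $|\omega-\theta|/u$. The map $J$ carries the ray $\{x+s(1,\omega)\mid s\ge0\}$ into $[Jx,\omega]$.

Given $\gamma:\Sigma\to K$, call $[q,\omega]$ $\kappa$-*slow* if

$$\|\gamma(q')-\gamma(q)\|\le\kappa(u-u')\qquad\text{for all }q'=(u',\theta')\in[q,\omega].$$

The points of $[q,\omega]$ and $[q,\omega']$ with first coordinate $u'$ are at distance $|\omega-\omega'|(u-u')/u$. Hence, if $\gamma$ is $C$-Lipschitz,

$$[q,\omega]\text{ is }\kappa\text{-slow}\ \Longrightarrow\ [q,\omega']\text{ is }\big(\kappa+C|\omega-\omega'|/u\big)\text{-slow}.\tag{2.1}$$

We call $\gamma$ *admissible* if it has the following properties.

(A1) $\gamma$ is bounded and Lipschitz, and $g=\gamma\circ J$ is 1-Lipschitz on $P$.

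(A2) $\gamma$ is constant in a $\Sigma$-neighbourhood of each point of a dense subset of the edge.

(A3) For some $\kappa\in[0,1)$ and $M\ge0$, every $q$ with $u>0$ has a $\kappa$-slow segment $[q,\omega]$ of slope at most $M$.

Constant maps are admissible.

LEMMA 2.1. *Let $\gamma$ be admissible, $a\in K$, $r>0$ and $N\ge1$. There are an admissible $\tilde\gamma$ and a number $N'\ge N$ such that $\tilde g=\tilde\gamma\circ J$ has the following properties.*

(i) *$\tilde g=g$ on $\{\xi\le N\}$.*

(ii) *For each $x=(\xi,\zeta)\in P$ with $|x|\le N$ there is a vector $v$, with first coordinate $\ell\in(0,N'-\xi]$, such that*

$$\|\tilde g(x+tv)-(1-t)\tilde g(x)-ta\|+\frac1{\xi+t\ell}\le\frac{1-t}{\xi}+tr,\qquad 0\le t\le1.\tag{2.2}$$

*Proof.* Let $C,\kappa,M$ be the constants of $\gamma$, and put $\kappa'=(1+\kappa)/2$. Let $B\ge1$ bound the diameter of $\gamma(\Sigma)\cup\{a\}$.

If $|x|\le N$, then $Jx$ has $u\ge1/N$, and its slow segment ends at a point with $|\omega|\le N+M$. Choose distinct points $\omega_1,\dots,\omega_k$ from the dense set in (A2), forming a sufficiently fine net for this interval. By (2.1),

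$$\text{for each such }x,\text{ some }[Jx,\omega_j]\text{ is }\kappa'\text{-slow with slope at most }M+1.\tag{2.3}$$

Put

$$b=B\big(2+\max_j|\omega_j|\big),\qquad \rho_j(u,\theta)=bu+|\theta-\omega_j|.$$

Choose $\rho\in(0,1)$ so that the triangles $T_j=\{\rho_j<\rho\}$ are disjoint and $\gamma$ has a constant value $c_j$ on each $T_j$. Then $|\omega_i-\omega_j|\ge2\rho$ for $i\ne j$.

The last parameter is a small $\delta>0$. All requirements on it depend only on quantities already fixed. To begin with, let $\delta\le1/N$ and $\delta':=(M+2)\delta\le\rho/2$.

Take a compact nowhere dense set $Z\subset[\delta,1]$ of measure at least $1-2\delta$. For $0\le\tau\le\infty$, let $\phi(\tau)$ be the measure of $Z\cap[0,\tau]$. The function $\phi$ is nondecreasing, 1-Lipschitz, zero on $[0,\delta]$, constant on $[1,\infty]$, and locally constant off $Z$. Moreover $\phi(\tau)\ge\tau-2\delta$ on $[0,1]$. Define

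$$\tilde\gamma=\gamma+\sum_j\phi(\delta^2/\rho_j)\,(a-c_j).$$

The $j$th term vanishes outside the small triangle $T_j'=\{\rho_j<\delta\}$. On $T_j$ the values of $\tilde\gamma$ lie on the segment $[c_j,a]$, so $\tilde\gamma$ maps into $K$. Since $\rho_j\ge u$ and $\delta\le1/N$, assertion (i) holds.

*Verification of* (A1) *and* (A2). The function $\phi(\delta^2/\rho_j)$ is bounded and Lipschitz on $\Sigma$. It is locally constant at all points of the edge outside a closed nowhere dense set. Hence $\tilde\gamma$ is bounded and Lipschitz and satisfies (A2).

On $P$ write

$$\tau_j=\frac{\delta^2}{\rho_j\circ J}=\frac{\delta^2\xi}{b+|\zeta-\omega_j\xi|}.$$

Almost everywhere on $\{\tau_j\le1\}$ we have $|\nabla\tau_j|\le(2+|\omega_j|)/b\le1/B$. Thus $\min(\tau_j,1)$ is $1/B$-Lipschitz, and $\tilde g$ is 1-Lipschitz on $J^{-1}(T_j)$. Near any point outside these sets, $\tilde g=g$. As $P$ is convex, $\tilde g$ is 1-Lipschitz on $P$.

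*Verification of* (A3). At a point of $T_j'$, both $u$ and $|\theta-\omega_j|$ are less than $\delta$. Therefore

$$[q,\omega]\text{ has slope at most }M+1\text{ and meets }T_j'\ \Longrightarrow\ |\omega-\omega_j|<\delta'.\tag{2.4}$$

If $q\in T_j$, then $\rho_j$ is constant on one of the two segments of slope $b$ from $q$ to the edge. Hence $\tilde\gamma$ is constant on that segment.

Suppose that $q$ lies in no $T_j$, and let $[q,\omega]$ be given by (A3) for $\gamma$. If this segment meets no small triangle, we keep it. If it meets $T_j'$, then (2.4) gives

$$\rho\le\rho_j(q)\le(b+M)u+\delta',\qquad\text{so}\qquad u\ge\frac{\rho}{2(b+M)}.$$

Replace $\omega$ by $\omega'=\omega_j+\delta'$, a change of at most $2\delta'$. For small $\delta$, the lower bound on $u$ and (2.1) show that $[q,\omega']$ has slope at most $M+1$ and is $\kappa'$-slow for $\gamma$. By (2.4) it meets no small triangle, so it is also $\kappa'$-slow for $\tilde\gamma$. Thus (A3) holds with the constants $\kappa'$ and $\max(M+1,b)$.

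*Verification of* (ii). Let $|x|\le N$, and take $j$ from (2.3). By (2.4), the segment $[Jx,\omega_j]$ meets no $T_i'$ with $i\ne j$. The number $\beta=b+|\zeta-\omega_j\xi|$ is constant along the ray from $x$ in the direction $(1,\omega_j)$. Put

$$\ell=\beta\delta^{-2}-\xi,\qquad v=\ell(1,\omega_j),\qquad x_t=x+tv,\qquad \xi_t=\xi+t\ell .$$

Then $\ell\ge2\delta^{-2}-N>0$, and $\xi+\ell$ has an upper bound $N'\ge N$ independent of $x$.

We have $\tau_j(x)\le\delta$ and $\tau_j(x_t)=\tau_j(x)+t(1-\tau_j(x))$. Hence $\phi_t=\phi(\tau_j(x_t))$ satisfies

$$0\le t-\phi_t\le\min(t,2\delta).$$

Furthermore,

$$\tilde g(x_t)-(1-t)\tilde g(x)-ta=(1-t)\big(g(x_t)-g(x)\big)+t\big(g(x_t)-c_j\big)-(t-\phi_t)(a-c_j).$$

Let $\mu_t=1/\xi-1/\xi_t=t\ell/(\xi\xi_t)$. By (2.3), $\|g(x_t)-g(x)\|\le\kappa'\mu_t$. So (2.2) follows once we show that

$$t\|g(x_t)-c_j\|+B(t-\phi_t)+t/\xi_t\le(1-\kappa')(1-t)\mu_t+tr.\tag{2.5}$$

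Put $t_0=(1-\kappa')/(12BN)$, which is less than $1/2$. Take $\delta$ so small that, for all $x$ under consideration,

$$\delta<t_0,\qquad t_0\ell\ge N,\qquad 2B\delta+1/\ell\le t_0r.$$

If $t\le t_0$, then $\xi_t\le2t_0\ell$, and so $\mu_t\ge t/(2Nt_0)$. The right side of (2.5) is then at least $3Bt$, and the left side is at most $3Bt$.

If $t\ge t_0$, then $\tau_j(x_t)>\delta$. Hence $Jx_t\in T_j'$ and $g(x_t)=c_j$. The left side is at most $2B\delta+1/\ell\le tr$. This proves (2.5). ∎

THEOREM 2.2. *Let $K$ be a nonempty separable convex subset of a normed space, and let $h(\xi,\zeta)=1/(1+|\xi|)$. There is a 1-Lipschitz map $g:R^2\to K$ such that, for all $x\in R^2$, $a\in K$ and $r>0$, some $v\in R^2$ satisfies*

$$\|g(x+tv)-(1-t)g(x)-ta\|+h(x+tv)\le(1-t)h(x)+tr,\qquad0\le t\le1.\tag{2.6}$$

*Proof.* Let $(a_k)$ be a dense sequence in $K$ in which each term recurs infinitely often. Start with a constant map and $N_1=1$. At step $k$ apply Lemma 2.1 with $a_k$, $1/k$ and $N_k$, and then put $N_{k+1}=N_k'+1$.

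The resulting sequence of maps stabilizes on each set $\{\xi\le N\}$. It therefore has a 1-Lipschitz limit $g_\infty:P\to K$. The values on the segments obtained at step $k$ are never changed afterwards.

Given $x\in P$, $a$ and $r$, choose $k$ with $|x|\le N_k$ and $\|a-a_k\|+1/k\le r$. The vector supplied at step $k$ gives (2.2) for $g_\infty$, $a$ and $r$.

Finally put $g(\xi,\zeta)=g_\infty(1+|\xi|,\zeta)$. All the vectors found above have positive first coordinate. They give (2.6) for $\xi\ge0$, and their mirror images give it for $\xi<0$. ∎

THEOREM 2.3. *Let $Y=R^p$ and $\operatorname{int}\Omega\ne\emptyset$. Let $\Phi$ be a set-valued function with bounded values on an arbitrary set $D$. The following are equivalent.*

(i) *$\Phi$ is $\Omega$-subconvexlike.*

(ii) *$\Phi$ is approximately equivalent to some $\Omega$-preinvex function.*

(iii) *$\Phi$ is approximately equivalent to an $\Omega$-preinvex function on $R^2$ which has compact convex values and is Lipschitz for the Hausdorff distance.*

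*If $\Phi$ is single-valued, the function in* (iii) *can be taken single-valued.*

*Proof.* By Lemma 1.2, only (i) ⇒ (iii) needs proof. Rescale the Euclidean norm of $R^p$ so that the closed unit ball about $e$ lies in $\Omega$. For bounded sets, the Hausdorff distance $d_H$ then satisfies

$$d_H(A,A')<\varepsilon\ \Longrightarrow\ A\preceq A'+\varepsilon e.\tag{2.7}$$

For compact sets, $d_H(A,A')\le\varepsilon$ is enough.

Let $K$ consist of all finite Minkowski convex combinations of the sets $\overline{\operatorname{co}}\,\Phi(c)$, $c\in D$. Support functions identify $K$ with a convex subset of the separable space of continuous functions on the unit sphere. This identification respects convex combinations and turns $d_H$ into the uniform distance (compare [13]). Take $g,h$ from Theorem 2.2 and put

$$F(x)=g(x)+h(x)e.\tag{2.8}$$

This function is Lipschitz and has compact convex values. It is single-valued if $\Phi$ is.

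Let $\eta(x_1,x_2)$ be a vector $v$ in (2.6) for $x=x_2$, $a=g(x_1)$ and $r=h(x_1)$. By (2.6) and (2.7),

$$F(x_2+tv)\preceq tg(x_1)+(1-t)g(x_2)+\big(th(x_1)+(1-t)h(x_2)\big)e.$$

Hence $F$ is preinvex.

Next apply (2.6) with $t=1$, $a=\overline{\operatorname{co}}\,\Phi(c)$ and $r=\varepsilon$. This gives

$$F(x+v)\preceq\overline{\operatorname{co}}\,\Phi(c)+\varepsilon e\preceq\Phi(c)+\varepsilon e .$$

For the reverse comparison, let $\mathcal A$ be the family of bounded sets $A$ such that, for every $\varepsilon>0$, some $c$ has $\Phi(c)\preceq A+\varepsilon e$. It contains the values of $\Phi$. It is closed under Minkowski convex combinations by (i), and under Hausdorff limits by (2.7).

For bounded $A$, the $k$-term averages $(A+\dots+A)/k$ converge to $\overline{\operatorname{co}}\,A$. This follows from Carathéodory's theorem on rounding the weights to multiples of $1/k$. Therefore $K\subset\mathcal A$. Since $g(x)\preceq F(x)$, every value of $F$ lies in $\mathcal A$. ∎

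The next example shows that neither one variable nor convexity would do.

EXAMPLE 2.1. Let $\Omega=R_+^{k+1}$ and $e=(1,\dots,1)$. Let $I_k$ be the identity function on the simplex

$$\Delta_k=\Big\{y\in R^{k+1}_+\ \Big|\ \sum_i y_i=1\Big\},$$

whose vertices are $e_1,\dots,e_{k+1}$. Suppose that $F$, defined on $E\subset R^n$, is approximately equivalent to $I_k$. Let $f(x)$ be the coordinatewise infimum of $F(x)$. Then $f$ is finite, $\sum_i f_i\ge1$, and $f$ is convex or preinvex whenever $F$ is. For each $\varepsilon>0$ there are points $x_i$ with $f(x_i)\le e_i+\varepsilon e$.

(a) *If $F$ is $\Omega$-convex, then $n\ge k$.* Otherwise Radon's theorem splits the $x_i$ into two groups whose convex hulls share a point $x$. Then $f(x)\le\varepsilon e$, which is impossible for $\varepsilon<1/(k+1)$.

(b) *If $k=2$ and $F$ is $\Omega$-preinvex, then $n\ge2$.* Suppose $n=1$, and choose $x_0$ with $f(x_0)\le(\frac13+\varepsilon)e$. After renumbering, the three real numbers $v_i=\eta(x_i,x_0)$ satisfy $v_1=tv_2$ for some $t\in[0,1]$. At $x=x_0+v_1$ we have

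$$f(x)\le e_1+\varepsilon e\qquad\text{and}\qquad f(x)\le te_2+\tfrac{1-t}3e+\varepsilon e .$$

Hence $\sum_i f_i(x)\le\frac13+3\varepsilon$, which is impossible for $\varepsilon=1/9$.

We now show that exact equivalence cannot always be achieved in the plane, even by discontinuous functions. For bounded $A,B\subset R^p$ put

$$d^+(A,B)=\inf\{\varepsilon\ge0\mid A\preceq B+\varepsilon e\},\qquad d(A,B)=\max\{d^+(A,B),d^+(B,A)\}.$$

Both are finite and satisfy the triangle inequality. We identify sets at $d$-distance zero. Since $B\subset tB+(1-t)B$, we have

$$d^+\big(tA+(1-t)B,\ B\big)\le t\,d^+(A,B),\qquad 0\le t\le1.\tag{2.9}$$

DEFINITION 2.1. A value $A$ of $F$ is *properly minimal* if there is a constant $c$ such that $d(F(x),A)\le c\,d^+(F(x),A)$ for all $x\in E$.

For single-valued functions with $\Omega=R^p_+$ and $e=(1,\dots,1)$, this is Geoffrion's proper efficiency [7], and $d$ is the distance of the maximum norm.

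THEOREM 2.4. *Let $E\subset R^2$ and $\operatorname{int}\Omega\ne\emptyset$. Let $F:E\to2^{R^p}$ be $\Omega$-preinvex with bounded values. Then, for the distance $d$, the properly minimal values of $F$ are covered by countably many Lipschitz images of subsets of $R^2$. In particular, they form a set of Hausdorff dimension at most two.*

*Proof.* Let $E^*$ be the set of points whose values are properly minimal.

Suppose first that, for some $x_0\in E$, all the vectors $\eta(x_1,x_0)$, $x_1\in E$, lie on two rays from the origin. Let $x_1\in E^*$ and $v=\eta(x_1,x_0)$. Preinvexity, (2.9) and Definition 2.1 give

$$d\big(F(x_0+tv),F(x_1)\big)\le c(1-t)\,d^+\big(F(x_0),F(x_1)\big),\qquad0\le t\le1.$$

So $F(x_1)$ is identified with $F(x_0+v)$. Moreover, for some integer $N$,

$$d\big(F(x_0+tv),F(x_0+v)\big)\le N|v-tv|,\qquad0\le t\le1.$$

Group the points $x_0+v$ according to the ray and the integer $N$. Then $F$ is $N$-Lipschitz on each group, and the assertion follows.

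In the remaining case, the vectors $\eta(\cdot,x)$ have at least three directions at every $x\in E$. By (2.9) and Definition 2.1, each $x\in E^*$ has unit vectors $\theta_1,\theta_2,\theta_3$ and an integer $N$ such that $|\theta_i-\theta_j|\ge4/N$ for $i\ne j$, and

$$x+s\theta_i\in E,\qquad d\big(F(x+s\theta_i),F(x)\big)\le Ns,\qquad 0\le s\le1/N.\tag{2.10}$$

Split $E^*$ into countably many classes so that, within a class, $N$ is fixed, each $\theta_i$ varies by at most $1/N$, and $x$ varies by at most $1/N^2$. Let $x,x'$ lie in one class, with vectors $\theta_i$ and $\theta_i'$. Consider the closed polygon with successive vertices

$$\theta_1,\ -\theta_2',\ \theta_3,\ -\theta_1',\ \theta_2,\ -\theta_3' .$$

If the primes are removed, the polygon stays at distance at least $2/N$ from the origin. Its second half is then the negative of its first half, so its winding number is odd. Restoring the primes moves each point by at most $1/N$. Our polygon therefore has the same winding number and stays at distance at least $1/N$ from the origin.

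It follows that the polygon meets every ray from the origin. Hence, for some $i,j$,

$$x'-x=s\theta_i-s'\theta_j',\qquad s,s'\ge0,\qquad s+s'\le N|x-x'|\le1/N.$$

Applying (2.10) at the common point $x+s\theta_i=x'+s'\theta_j'$, we obtain $d(F(x),F(x'))\le N^2|x-x'|$. So $F$ is Lipschitz on each class. ∎

COROLLARY 2.5. *The function $I_3$ is not equivalent to any preinvex function on a subset of $R^2$.*

*Proof.* Otherwise the function $f$ of Example 2.1 would be preinvex and would take every value in $\Delta_3$. Since $\sum_i f_i\ge1$, all these values are properly minimal, with $c=3$. But $\Delta_3$ has dimension three. ∎

## 3. PREINVEX FUNCTIONS OF THREE VARIABLES

In this section we show that a third variable removes the obstruction. Let $\mathfrak c$ denote the cardinality of $R$.

LEMMA 3.1. *There are a bounded function $\eta_0:R^3\times R^3\to R^3\setminus\{0\}$, a set $W\subset R^3$ of cardinality $\mathfrak c$, and an ordinal-valued rank function on $R^3$ with the following properties.*

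(i) *The segments*

$$S(x_1,x_2)=\{x_2+t\eta_0(x_1,x_2)\mid0<t\le1\},\qquad (x_1,x_2)\in R^3\times R^3,$$

*are pairwise disjoint, and their union is $R^3\setminus W$.*

(ii) *Every point of $S(x_1,x_2)$ has greater rank than both $x_1$ and $x_2$.*

*Proof.* Well-order the pairs $(x_1,x_2)$ so that each has fewer than $\mathfrak c$ predecessors. We treat the pairs in turn and lay down disjoint pieces, each of which is a segment or a point of $W$.

When $(x_1,x_2)$ is reached, first add to $W$ those of $x_1,x_2$ that are not yet covered. There are now fewer than $\mathfrak c$ pieces. They lie in fewer than $\mathfrak c$ planes through $x_2$, and each plane is parallel to at most two of the vectors $(1,s,s^2)$, $s\in[0,1]$. Let $\eta_0(x_1,x_2)$ be one of these vectors that is parallel to none of the planes.

The line through $x_2$ in this direction meets the existing pieces only at $x_2$. Lay down $S(x_1,x_2)$, and add the new point $x_2+2\eta_0(x_1,x_2)$ to $W$.

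Every point occurs in some pair and so is eventually covered. Every step enlarges $W$, so $|W|=\mathfrak c$. Define the rank of a point to be the position of its piece in the order in which the pieces were laid down. ∎

THEOREM 3.2. *Let $\Phi:D\to2^Y$, where $|D|\le\mathfrak c$. The following are equivalent.*

(i) *$\Phi$ is $\Omega$-convexlike.*

(ii) *$\Phi$ is equivalent to some $\Omega$-preinvex function.*

(iii) *There is a surjection $\pi:R^3\to D$ such that $\Phi\circ\pi$ is $\Omega$-preinvex with kernel $\eta_0$.*

*The kernel $\eta_0$ is independent of $Y$, $\Omega$, $D$ and $\Phi$.*

*Proof.* By Lemma 1.2, only (i) ⇒ (iii) needs proof. Let $\pi$ map $W$ onto $D$, and extend it by recursion on the rank. A point $x\notin W$ has a unique representation $x=x_2+t\eta_0(x_1,x_2)$ with $0<t\le1$. The points $\pi(x_1)$ and $\pi(x_2)$ are already defined. By (i) we can choose $\pi(x)\in D$ with

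$$\Phi(\pi(x))\preceq t\Phi(\pi(x_1))+(1-t)\Phi(\pi(x_2)).$$

This is the required relation for $t>0$. The relation for $t=0$ is trivial. ∎

If the values of $\Phi$ are closed subsets of $R^p$, the condition on $|D|$ can always be met by discarding repeated values.

The construction uses the axiom of choice, and we claim no measurability for it. The next theorem shows that some irregularity is unavoidable, even for a linear function of four variables. The epigraph of $F$ is the set $\{(x,y)\mid x\in E,\ y\in F(x)+\Omega\}$.

THEOREM 3.3. *Let $E\subset R^3$, and let $F:E\to2^{R^5}$ be $R^5_+$-preinvex. If the graph or the epigraph of $F$ is closed in $R^3\times R^5$, then $F$ is not equivalent to $I_4$.*

*Proof.* Suppose, to the contrary, that $F$ is equivalent to $I_4$. Each $F(x)$ lies in $c+R^5_+$ for some $c\in\Delta_4$, and distinct points of $\Delta_4$ are incomparable. Hence the graph and the epigraph of $F$ meet $R^3\times\Delta_4$ in the same set, and this set is the graph of a surjection $f:S\to\Delta_4$ with $S\subset E$.

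Since this graph is closed and $\Delta_4$ is compact, $S$ is closed and $f$ is continuous. By preinvexity, whenever $x\in S$ and $f(x)+a\in\Delta_4$, there is a vector $v$ such that

$$x+tv\in S,\qquad f(x+tv)=f(x)+ta,\qquad0\le t\le1.\tag{3.1}$$

Choose short vectors $a_0,\dots,a_6$ parallel to $\Delta_4$ as follows. The vector $a_0$ has positive first coordinate. The vectors $a_1,\dots,a_6$ have first coordinate zero and are the vertices of a convex hexagon whose plane misses the origin. Let $U_0$ be the set of $x\in S$ for which all the points $f(x)+a_i$ lie in the relative interior of $\Delta_4$. It is nonempty and open in $S$.

For $x\in U_0$, let $v_i$ correspond to $a_i$ in (3.1). The $v_i$ are nonzero and no two are positively proportional, because the same is true of the $a_i$.

There is a linear functional $\ell$ that is positive on three of $v_1,\dots,v_6$ and negative on the other three. To see this, move a generic functional to its negative along a generic polygonal path. The number of positive values goes from some $k$ to $6-k$. It changes by at most one at a time, since two values vanish together only for oppositely directed vectors. So it takes the value three. After a perturbation, $\ell$ has rational coefficients and $\ell(v_0)\ne0$.

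Fix a rational $\ell$, an integer $N\ge1$, and signs $\sigma_0,\dots,\sigma_6$ with exactly three of $\sigma_1,\dots,\sigma_6$ positive. Consider the points $x\in U_0$ that admit vectors $v_i$ as in (3.1) with

$$|v_i|\le N,\qquad\sigma_i\ell(v_i)\ge1/N,\qquad i=0,\dots,6.\tag{3.2}$$

These points form a closed subset of $U_0$, and the countably many sets so obtained cover $U_0$. By Baire's theorem, one of them contains a nonempty set $U$ that is open in $S$. We fix its data.

We claim that, if $x\in U$ and $\sigma_i\ne\sigma_j$, there are $T>0$ and continuous maps $z:[0,T]\to U$ and $\alpha:[0,T]\to R$ such that

$$z(0)=x,\qquad\ell(z(t))=\ell(x),\qquad f(z(t))=f(x)+\alpha(t)a_i+(t-\alpha(t))a_j,\tag{3.3}$$

with $0\le\alpha(t)\le t$ and $\alpha(T)>0$.

To prove this, choose $T\le1$ so that all points of $S$ within distance $NT$ of $x$ lie in $U$. Build a polygonal path $z_k$ from $x$ in $k$ steps of duration $T/k$. At each node follow that node's vector $v_i$ or $v_j$ from (3.2), whichever points toward the plane $\{\ell=\ell(x)\}$. If the node lies in that plane, take either. Let $\alpha_k(t)$ be the time spent, up to $t$, on vectors with index $i$.

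The path $z_k$ is $N$-Lipschitz and lies in $S$, and $\alpha_k$ is 1-Lipschitz. Together they satisfy the last equation of (3.3). Also

$$|\ell(z_k(t)-x)|\le\|\ell\|NT/k,\qquad|\ell(z_k(T)-x)|\ge\frac{T-\alpha_k(T)}N-\|\ell\|N\alpha_k(T).$$

By the Arzelà–Ascoli theorem, a subsequence of $(z_k,\alpha_k)$ converges uniformly. Its limit satisfies (3.3), and the two inequalities give $\alpha(T)>0$. This proves the claim.

Now join the vertices of the hexagon by three disjoint chords, each with ends of opposite sign. This can be done by repeatedly removing two adjacent vertices of opposite sign. For $x\in U$, apply the claim to each of the three pairs.

Along each resulting path, $f(z(t))-f(x)$ lies in $t$ times the corresponding chord. This vector determines $t$, and for $t>0$ it also determines the chord. The three paths therefore form a triod. It lies in the plane $\{\ell=\ell(x)\}$, and the first coordinate $f_1$ is constant on it.

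Finally, apply the claim with $i=0$ and an index $j$ of the opposite sign. We obtain a path in $U$, contained in one plane $\{\ell=\text{const}\}$, on which $f_1$ takes all values of a nondegenerate interval. The triods at points of this path with different values of $f_1$ are disjoint and lie in that plane. This contradicts Lemma 1.1. ∎

We do not know whether, for some fixed $n\ge4$, every $I_k$ is equivalent to a preinvex function of $n$ variables with closed graph.

## 4. LAGRANGIAN DUALITY

We return to the fractional problem of [3], now posed on an arbitrary set $D$. We order $R^p$ by $R^p_+$, which is preserved by componentwise division by positive vectors. Let $\Lambda\subset R^m$ be a pointed convex cone with nonempty interior. Let $F(x)\subset R_+^p$, $G(x)\subset\operatorname{int}R^p_+$ and $H(x)\subset R^m$ for $x\in D$. The problem is

$$\text{W-Min}\ \frac{F(x)}{G(x)}\qquad\text{subject to }H(x)\cap(-\Lambda)\ne\emptyset,\quad x\in D,\tag{FP}$$

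where W-Min denotes the set of weakly minimal points.

Let $L$ be the set of linear maps $s:R^m\to R^p$ with $s(\Lambda)\subset R^p_+$. For $s\in L$ put

$$Q(s)=\Big\{\frac{y+s(w)}z\ \Big|\ x\text{ feasible},\ y\in F(x),\ z\in G(x),\ w\in H(x)\Big\}.$$

Thus $Q(0)$ is the set of objective values. The dual problem of [3] asks for the weakly maximal points of $\bigcup_{s\in L}\psi(s)$, where $\psi(s)=\text{W-Min}\,Q(s)$. Write

$$\Phi=F\times(-G)\times H,\qquad\Gamma=R^p_+\times R^p_+\times\Lambda .$$

We call (FP) preinvex, convexlike or subconvexlike when $\Phi$ has that property for the cone $\Gamma$. Preinvexity of (FP) means that $F$, $-G$ and $H$ are preinvex with a common kernel, as is assumed in the strong duality theorem of [3].

THEOREM 4.1. *For every convexlike problem* (FP) *with $|D|\le\mathfrak c$ there is a preinvex problem on $R^3$, with kernel $\eta_0$, which has the same set $Q(s)$ for every $s\in L$. In particular, the two problems have the same weakly efficient values, the same function $\psi$, and the same dual solutions.*

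*Proof.* Compose $F$, $G$ and $H$ with the surjection $\pi$ that Theorem 3.2 provides for $\Phi$. The family of triples $(F(x),G(x),H(x))$ is unchanged, and it determines every $Q(s)$. ∎

Thus any statement about the sets $Q(s)$ that holds for all preinvex problems on $R^3$ holds for all these convexlike problems.

With two variables and Lipschitz data we can still preserve the sets

$$V(s)=R^p_+\cap\big(Q(s)+\operatorname{int}R^p_+\big).$$

They consist of the nonnegative levels on which the Lagrangian strictly improves. They record primal and dual bounds without regard to attainment.

THEOREM 4.2. *Let* (FP) *be subconvexlike with bounded values. Suppose that the coordinates of all denominators have a common positive lower bound, and that the Slater condition $H(\hat x)\cap(-\operatorname{int}\Lambda)\ne\emptyset$ holds for some $\hat x\in D$. Then there is a preinvex problem on $R^2$, with Lipschitz data having compact convex values, which satisfies the Slater condition and has the same set $V(s)$ for every $s\in L$.*

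*Proof.* Choose $e\in\operatorname{int}\Gamma$ so that the coordinates of its second block are smaller than the lower bound for the denominators. Apply the construction (2.8) to $\Phi$. Closed convex hulls, Minkowski combinations and translates of product sets are product sets. The resulting function therefore has the form $\tilde F\times(-\tilde G)\times\tilde H$. Since $0<h\le1$, the new numerators are nonnegative and the new denominators are positive.

Fix $s\in L$ and $\lambda\in R^p_+$, and consider the open sets

$$O_1=\{(y,z',w)\mid y+\lambda z'+s(w)\in-\operatorname{int}R^p_+\},\qquad O_2=\{(y,z',w)\mid w\in-\operatorname{int}\Lambda\},$$

where $\lambda z'$ is the componentwise product. Each satisfies $O_i-\Gamma\subset O_i$. Hence approximate equivalence preserves the existence of a value that meets $O_2$, which is the Slater condition. It also preserves the existence of a value that meets both $O_1$ and $O_2$.

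It remains to show that, for any subconvexlike problem satisfying the Slater condition, $\lambda\in V(s)$ if and only if some value of $\Phi$ meets both sets. The "if" part follows from the definitions.

Conversely, let $\lambda\in V(s)$. Some $\Phi(x)$ contains a point $q_1\in O_1$ and a point $q_2$ whose last block lies in $-\Lambda$. Take $\hat q\in\Phi(\hat x)\cap O_2$. For a small $t>0$, and then a small $\varepsilon>0$,

$$t\hat q+(1-t)q_i+\varepsilon e\in O_i,\qquad i=1,2.$$

Choose $c\in D$ with $\Phi(c)\preceq t\Phi(\hat x)+(1-t)\Phi(x)+\varepsilon e$. Then $\Phi(c)$ meets both sets. ∎

## REFERENCES

1. A. Ben-Israel and B. Mond, What is invexity?, *J. Austral. Math. Soc. Ser. B* **28** (1986), 1–9.
2. V. N. Berestovskiĭ and C. P. Plaut, Covering $\mathbb R$-trees, $\mathbb R$-free groups, and dendrites, *Adv. Math.* **224** (2010), 1765–1783; arXiv:0904.3767.
3. D. Bhatia and A. Mehra, Lagrangian duality for preinvex set-valued functions, *J. Math. Anal. Appl.* **214** (1997), 599–612.
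4. K. Ciesielski, "Set Theory for the Working Mathematician," Cambridge Univ. Press, Cambridge, 1997.
5. B. D. Craven and B. M. Glover, Invex functions and duality, *J. Austral. Math. Soc. Ser. A* **39** (1985), 1–20.
6. K. Fan, Minimax theorems, *Proc. Nat. Acad. Sci. U.S.A.* **39** (1953), 42–47.
7. A. M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.* **22** (1968), 618–630.
8. V. Jeyakumar, A generalization of a minimax theorem of Fan via a theorem of the alternative, *J. Optim. Theory Appl.* **48** (1986), 525–533.
9. D. Kuroiwa, T. Tanaka, and T. X. D. Ha, On cone convexity of set-valued maps, *Nonlinear Anal.* **30** (1997), 1487–1496.
10. A. Lovison, Singular continuation: Generating piecewise linear approximations to Pareto sets via global analysis, *SIAM J. Optim.* **21** (2011), 463–490; arXiv:1002.0093.
11. J. E. Martínez-Legaz, What is invexity with respect to the same $\eta$?, *Taiwanese J. Math.* **13** (2009), 753–755.
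12. R. L. Moore, Concerning triods in the plane and the junction points of plane continua, *Proc. Nat. Acad. Sci. U.S.A.* **14** (1928), 85–88.
13. H. Rådström, An embedding theorem for spaces of convex sets, *Proc. Amer. Math. Soc.* **3** (1952), 165–169.
14. T. Weir and V. Jeyakumar, A class of nonconvex functions and mathematical programming, *Bull. Austral. Math. Soc.* **38** (1988), 177–189.
15. T. Weir and B. Mond, Pre-invex functions in multiple objective optimization, *J. Math. Anal. Appl.* **136** (1988), 29–38.
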